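# Large Deviations of an Empirical Error Criterion for Multivariate Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average square error (ASE) of a kernel density estimator at the data points is known to be asymptotically equivalent to the integrated square error (ISE) and to its mean (MISE). This paper asks whether an unusually large ASE indicates an unusually poor estimate. The kernel is Hölder continuous with compact support, the density on $\mathbb R^d$ is uniformly continuous, the weight is bounded and continuous, and the bandwidth satisfies $h\to0$, $nh^d\to\infty$. Joint large deviation principles for ASE and ISE are found, along subsequences if necessary, in three regimes determined by $\mathrm{MISE}/h^d$. Conditionally on $\mathrm{ASE}>t\,\mathrm{MISE}$, the ratio ISE/ASE tends to 1 for every $t>1$ if and only if $\mathrm{MISE}=o(h^d)$. When $\mathrm{MISE}/h^d\to\infty$, the same conditioning leaves ISE at its typical value. For symmetric nonnegative kernels and positive weights, this happens for all such densities and bandwidths once $d\ge5$.

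*AMS Subject Classifications:* Primary 62G07, 60F10; Secondary 62G20.

*Key words and phrases:* kernel estimator, empirical error criterion, large deviations, localization.

## 1. Introduction

Let $\hat f$ estimate a density $f$ on $\mathbb R^d$ from independent observations $X_1,\dots,X_n$. For a weight $w\ge0$, its loss and risk are

$$\mathrm{ISE}=\int[\hat f(x)-f(x)]^2w(x)f(x)\,dx,\qquad \mathrm{MISE}=E(\mathrm{ISE}).$$

In a simulation study, Wegman [17] replaced integration by an average over the sample,

$$\mathrm{ASE}=n^{-1}\sum_{j=1}^n[\hat f(X_j)-f(X_j)]^2w(X_j).$$

Steele [15] questioned this substitution, and Hall [7] justified it for $d=1$. For kernel estimators, Marron [11] proved that $\mathrm{ASE}/\mathrm{MISE}\to1$ in probability in every dimension, whenever $h\to0$ and $nh^d\to\infty$. Marron and Härdle [12] obtained almost sure equivalence of all three criteria, uniformly over a range of bandwidths.

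These results describe typical samples. They do not cover the samples on which the estimator appears to have failed. If ASE is twice its usual size, is the estimate twice as bad as usual?

For kernel estimators satisfying the assumptions of Section 2, the asymptotic answer is decided by $\mathrm{MISE}/h^d$. If this ratio tends to 0, the answer is yes. If it tends to infinity, the estimate is no worse than usual, and the large value is a false alarm. If it has a finite positive limit, sufficiently large alarms are exaggerated. For second order kernels with the usual optimal bandwidth, these three cases are $d\le3$, $d\ge5$ and $d=4$.

The reason is that ASE uses each observation twice. A large cluster of $m$ extra points in one window adds about $m^2/(n^2h^d)$ to ISE. The same points are also places at which the error is evaluated, so they add about $m^3/(n^3h^{2d})$ to ASE. This cubic effect competes with a small Gaussian fluctuation spread over many windows.

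The closest earlier work on fluctuations and tails concerns quadratic statistics. Hall [8] proved a central limit theorem for ISE, and Giné and Mason [6] used moderate deviations to obtain a law of the iterated logarithm. Kallenberg [9] and Mirakhmedov [13] studied tails of chi-square statistics with many cells. Chatterjee and Harel [4] showed that an excess of edges in a random geometric graph comes from one cluster. No large deviation principle for ASE, alone or jointly with ISE, seems to have been given.

Several ideas below are borrowed. The competition between a Gaussian bulk and one large term is classical for independent sums; see Nagaev [14]. The local approximation of multinomial probabilities is in the spirit of [9], the separation of crowded cells is as in [4], and the splitting in Section 4 is an elementary form of concentration-compactness [10]. Section 6 follows the theory of Gaussian quadratic forms in [1, 3].

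## 2. Assumptions and Statement of Theorems

The estimator is

$$\hat f(x)=\frac1{nh^d}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big).$$

The following assumptions are in force throughout.

(K.1) $\int K=1$.

(K.2) $K$ has compact support and is Hölder continuous with exponent $\alpha\in(0,1]$.

(f.1) $f$ is uniformly continuous.

(w.1) $w$ is nonnegative, bounded and continuous.

(w.2) $\int wf^2>0$.

(h.1) $h\to0$ and $nh^d\to\infty$.

The conditions on $f$ and $h$ are those of [11], while those on $K$ and $w$ are stronger. By (f.1), $f$ is bounded and vanishes at infinity. The letters $c,C$ denote positive constants which may change from line to line. Put

$$M=\mathrm{MISE},\qquad \lambda=nh^d,\qquad \rho=M/h^d,\qquad W_n=(\mathrm{ASE}/M,\ \mathrm{ISE}/M).$$

The bias $b_h=E\hat f-f$ tends to 0 uniformly, and

$$M=\lambda^{-1}\Big(\int K^2\int wf^2+o(1)\Big)+\int b_h^2wf. \tag{2.1}$$

Thus $M\to0$, $\lambda M\ge c$ and $nM\to\infty$. For $t>1$, let $P_t$ denote probability conditional on $\mathrm{ASE}>tM$. The proofs show that this event has positive probability for large $n$.

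**Theorem 1.** *Let $t>1$.*

*(i) If $\rho\to0$, then $W_n\to(t,t)$ in $P_t$-probability.*

*(ii) If $\rho\to\infty$, then $W_n\to(t,1)$ in $P_t$-probability.*

*(iii) If $\rho\to r\in(0,\infty)$, then for a constant $C$ not depending on $t$,*
$$P_t[\mathrm{ISE}/M\le Ct^{2/3}\log^2(1+t)]\to1.$$
*If also $\lambda M$ is bounded, there is $t_0>1$ such that the conclusion of (i) holds for $t<t_0$.*

*In particular, $\mathrm{ISE}/\mathrm{ASE}\to1$ in $P_t$-probability for every $t>1$ if and only if $M=o(h^d)$.*

This will follow from large deviation principles (LDPs) for $W_n$, in the sense of [5]. All rate functions below have compact level sets.

Let $\mathrm{ISE}^\circ$ be the result of replacing $\hat f$ in ISE by a Gaussian process with the same mean and covariance. With $\widehat K(\xi)=\int e^{i\xi\cdot y}K(y)\,dy$, define

$$\Lambda_n(\theta)=(nM)^{-1}\log E\exp(\theta n\,\mathrm{ISE}^\circ),\qquad \theta_0=\big[2\max(wf^2)\max|\widehat K|^2\big]^{-1}.$$

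The following condition serves only to identify a limit.

($\Lambda$) $\Lambda_n(\theta)$ has a finite limit $\Lambda(\theta)$ for every $\theta<\theta_0$.

**Proposition.** *(a) Every subsequence has a further subsequence along which ($\Lambda$) holds.*

*(b) Under ($\Lambda$), $\mathrm{ISE}^\circ/M$ satisfies the LDP with speed $nM$ and convex rate function*
$$I(t)=\sup_{\theta<\theta_0}[\theta t-\Lambda(\theta)].$$
*This function vanishes only at 1, is finite on $[1,\infty)$, and satisfies $I(t)\ge\theta_0(t/2-1)$. If $\lambda M$ is bounded, then $I'(t+)\le C(t-1)$ for $t>1$, with the same $C$ for all subsequences.*

*(c) If $(\lambda M)^{-1}\to\gamma_0$ and $M^{-1/2}b_h\to b$ in $L^2(wf\,dx)$, then ($\Lambda$) holds. With $D=1-2\theta wf^2$,*
$$\Lambda(\theta)=-\frac{\gamma_0}{2(2\pi)^d}\iint\log\big(1-2\theta w(x)f(x)^2|\widehat K(\xi)|^2\big)\,dx\,d\xi+\theta\int\frac{b^2wf}{D}-2\theta^2\frac{(\int bwf^2/D)^2}{\int f/D}.$$

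Clusters are described as follows. A *configuration* $V$ is a finite list of pairs $(x_l,v_l)$, possibly empty and possibly with repetitions. Here $f(x_l)>0$, and the *profile* $v_l\ge-f(x_l)$ is a bounded measurable function with compact support. With $\phi(z)=(1+z)\log(1+z)-z$, put

$$H(V)=\sum_lf(x_l)\int\phi\big(v_l/f(x_l)\big),$$

$$\Phi_0(V)=\sum_lw(x_l)f(x_l)\int(K*v_l)^2,\qquad \Phi_1(V)=\sum_lw(x_l)\int(K*v_l)^2\,[f(x_l)+v_l].$$

These are the cost of the clusters and their contributions to ISE and ASE. For $0<r<\infty$, let $I_r$ be the lower semicontinuous envelope of

$$\tilde I_r(t,s)=\inf\big\{I(\ell)+H(V)/r:\ t=\ell+\Phi_1(V)/r,\ \ s=\ell+\Phi_0(V)/r\big\}.$$

Let $I_0(t,t)=I(t)$, and $I_0(t,s)=\infty$ for $s\ne t$.

**Theorem 2.** *If $\rho\to r\in[0,\infty)$ and ($\Lambda$) holds, then $W_n$ satisfies the LDP with speed $nM$ and rate function $I_r$.*

For the remaining regime, let $w^*=\sup\{w(x):f(x)>0\}$. Let $\kappa$ be the supremum of $\int(K*\mu)^2d\mu$ over probability measures $\mu$. It is positive, as the uniform law on a large cube shows, and it equals $K(0)^2$ if $|K|\le K(0)$.

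**Theorem 3.** *If $\rho\to\infty$, then $W_n$ satisfies the LDP with speed $a_n=\lambda\rho^{1/3}\log\rho$ and rate function*
$$I_\infty(t,s)=\frac13\Big(\frac{t-1}{\kappa w^*}\Big)^{1/3}\quad\text{if } t\ge1,\ s=1,$$
*and $I_\infty(t,s)=\infty$ otherwise.*

**Corollary.** *Let $K$ be symmetric and nonnegative.*

*(a) If $w>0$, then $\rho\ge ch^{4-d}$ for large $n$. Hence case (i) of Theorem 1 never occurs for $d\ge4$, and case (ii) always occurs for $d\ge5$.*

*(b) Suppose that $f$ has square integrable weak second derivatives and $h\sim cn^{-1/(d+4)}$. Then case (i) holds for $d\le3$, both parts of (iii) hold for $d=4$, and (ii) holds for $d\ge5$. For every $t>1$,*
$$-\log P[\mathrm{ASE}>tM]\asymp\begin{cases}n^{d/(d+4)},&d\le4,\\ n^{(d+8)/(3d+12)}\log n,&d\ge5.\end{cases}$$

The power of $n$ in (b) is largest in dimension four.

The leave-one-out criterion of [11] does not remove the false alarms. Its square root differs from $\mathrm{ASE}^{1/2}$ by at most $C/\lambda=o(M^{1/2})$ on every sample, so all three theorems hold for it as well.

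## 3. Proof of Theorem 1

This section takes Theorems 2 and 3 and the Proposition as given. By passing to subsequences, ($\Lambda$) may be assumed.

Suppose a rate function has the same finite infimum over $\{(t',s):t'>t\}$ and over its closure, attained at only one point. The two LDP bounds then show that $W_n$ converges to that point in $P_t$-probability. Since $I$ is continuous and strictly increasing on $(1,\infty)$, this proves (i). It also proves (ii).

For (iii), it is first shown that every configuration satisfies

$$\Phi_0\le C(H+H^2),\qquad \Phi_1\le C(H+H^3). \tag{3.1}$$

Let $D_k$, $k\in\mathbb Z^d$, be the unit cubes of the integer grid, and let $f^*=\max f$. For a pair $(x,v)$, let $z_k=\int_{D_k}|v|$ and $H_k=f(x)\int_{D_k}\phi(v/f(x))$. Now $\phi(z)\ge\phi(|z|)$, and $a\phi(z/a)$ decreases in $a$. Jensen's inequality therefore gives
$$H_k\ge f^*\phi(z_k/f^*)\ge c\min(z_k,z_k^2).$$
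So $z_k^2\le C(H_k+H_k^2)$ and $z_k\le C(1+H)$. Since $\sum_k\sup_{D_k}(K*v)^2\le C\sum_kz_k^2$, (3.1) follows.

Take $\ell=1$ and one profile, equal to $Ct^{1/3}$ times the indicator of a fixed large cube, at a point where $wf>0$. This shows that
$$\inf_{t'>t}I_r(t',s)\le k_t:=Ct^{1/3}\log(1+t),$$
where the infimum is also over $s$. On the other hand, by (3.1) and the linear lower bound on $I$, the inequality $I_r(t',s)\le2k_t$ forces $s\le C(1+k_t^2)$. The first assertion of (iii) follows.

Now let $\lambda M$ be bounded and put $\theta_t=I'(t+)$, so that $0<\theta_t\le C(t-1)$. If $H(V)\le1$, then $\Phi_0,\Phi_1\le CH$. For $t$ near 1, and $(t',s)=(\ell+\Phi_1/r,\ell+\Phi_0/r)$, convexity gives
$$I(\ell)+H/r\ge I(t)+\theta_t(t'-t)+H/(2r).$$
Consequently
$$I_r(t',s)\ge\min\{1/r,\ I(t)+\theta_t(t'-t)+c|t'-s|\}.$$
Also $I_r(t',t')\le I(t')$, and $I(t)<1/r$ for $t$ near 1. The argument used for (i) now applies.

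If $\rho\not\to0$, then (ii) or (iii) holds along a subsequence. Taking $t$ large proves the last sentence of the theorem. ∎

*Proof of the Corollary.* (a) Let $\mathcal D=\frac12\sum_{i,j}(\int y_iy_jK)\,\partial_i\partial_j$, an elliptic operator. For smooth $\psi$ with compact support in $\{f>0\}$, one has $h^{-2}\int\psi b_h\to\int f\,\mathcal D\psi$. If $\int b_h^2wf=o(h^4)$ along a subsequence, then $\mathcal Df=0$ weakly on $\{f>0\}$. By Weyl's lemma and the strong maximum principle, the nonempty compact set $\{f=f^*\}$ is then open, which is impossible. Hence $M\ge ch^4$.

(b) Here $h^{-2}b_h\to\mathcal Df$ in $L^2$. So $\lambda M$ and $M/h^4$ have positive limits, and part (c) of the Proposition applies. For $d=4$, (3.1) shows that $I_r$ vanishes only at $(1,1)$. It remains to substitute in the speeds $nM$ and $a_n$. ∎

## 4. Proof of Theorem 2

Distances will be measured in units of $h$. Put $N=h^{-d}$ and

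$$p(y)=f(hy),\qquad\omega(y)=w(hy),\qquad\beta(y)=b_h(hy),$$
$$\nu=\lambda^{-1}\sum_j\delta_{X_j/h},\qquad\sigma=\nu-p\,dy,\qquad g=K*\sigma.$$

Then $W_n=(A,Q)/\rho$, where

$$A=\int(g+\beta)^2\omega\,d\nu,\qquad Q=\int(g+\beta)^2\omega p.$$

Note that $n=\lambda N$ and $nM=\lambda\rho$. By (2.1),

$$\int p=N\le C\lambda\rho,\qquad\int\beta^2\omega p\le\rho,\qquad\|\beta\|_\infty\to0. \tag{4.1}$$

Let $\sigma^\circ$ be the centered Gaussian process with the covariance of $\psi\mapsto\int\psi\,d\sigma$. Let $Q^\circ$ be the corresponding version of $Q$, so that $Q^\circ/\rho$ is distributed as $\mathrm{ISE}^\circ/M$. Suppose $K$ vanishes outside the ball of radius $r_K$, and let $D_k^+$ be the union of the unit cubes within distance $r_K+\sqrt d$ of $D_k$.

In this section $\rho$ is bounded, and therefore $n\le C\lambda^2$.

### Reduction to cell counts

Divide each $D_k$ into *cells* of side $\delta$, where $1/\delta\ge2$ is an integer. Choose $\tau\in(0,\delta]$ with $P[f(X_1)<2\tau]\le\delta$. Let $B$ be the union of the cells on which $p\ge\tau$ everywhere, and put $q=P[X_1/h\notin B]$. For large $n$,
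$$p<2\tau\text{ off }B,\qquad |B|\le N/\tau,\qquad 0<P[f(X_1)<\tau]\le q\le\delta.$$

On each cell $C_i\subset B$, let $u=\delta^{-d}\sigma(C_i)$, and let $\bar p$ be the average of $p$. Put $u=0$ off $B$. Then $u$ belongs to the lattice $\mathcal L$ of step functions $v$ on $B$ for which $\lambda\delta^d(\bar p+v)$ is integer valued. Let $u^\circ$ be the analogous function formed from $\sigma^\circ$, rounded to the nearest point of $\mathcal L$. The squared $L^2$ norm of the rounding error is $O(N/\lambda^2)=O(\rho/\lambda)$. Define

$$Q[v]=\int(K*v+\beta)^2\omega p,\qquad A[v]=Q[v]+\int(K*v)^2\omega v.$$

**Lemma 1.** *Let $\eta,L>0$. For every sufficiently small $\delta$ there is $R$ such that, for large $n$, each of the events*
$$\{|A-A[u]|+|Q-Q[u]|\le\eta\rho,\ \|u\|_2^2\le R\rho\},\qquad\{|Q^\circ-Q[u^\circ]|\le\eta\rho,\ \|u^\circ\|_2^2\le R\rho\}$$
*has probability at least $1-e^{-L\lambda\rho}$.*

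*Proof.* Let $U=\sup_\psi|\int\psi\,d\sigma|$, over a separable class with $|\psi|\le b$ and $\int\psi^2p\le\gamma$. Bousquet's inequality [2] states that, for any $v\ge\gamma+4bEU$,
$$P[U>EU+x]\le\exp\{-\lambda v(2b)^{-2}\phi(2bx/v)\}.$$
If $EU\le\gamma\rho^{1/2}$, one may take $v=C\gamma$. Since $\phi(z)/z^2$ decreases,

$$P[U>(\gamma+x)\rho^{1/2}]\le\exp\{-c\lambda\rho\,\gamma\phi(x/\gamma)\}, \tag{4.2}$$

where $c$ depends only on $b$ and $\sup\rho$. Gaussian concentration gives the same bound for $\sigma^\circ$. Observe that $\gamma\phi(x/\gamma)\to\infty$ both as $\gamma\to0$ and as $x\to\infty$.

Consider the statement that $P[|Y|>x]\le e^{-L\lambda\rho}$ for all small $\delta$ and then all large $n$. Call $Y$ *bounded* if for every $L$ this holds for some $x$ independent of $\delta$. Call $Y$ *negligible* if it holds for all $L$ and all $x>0$. A bounded variable times a negligible one is negligible.

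Put $\|g\|_*^2=\sum_k\sup_{D_k}g^2$. Let $\bar g$ equal, on each cell, the value of $g$ at its center. Both $g-\bar g$ and $g-K*u$ have the form $y\mapsto\int\psi_y\,d\sigma$, where for $y\in D_k$,
$$|\psi_y|\le F_k:=C(\delta^\alpha+1_{B^c})1_{D_k^+}.$$
Within a cell, $\|\psi_y-\psi_{y'}\|_\infty\le C|y-y'|^\alpha$. So $C(\delta\varepsilon^{1/\alpha})^{-d}$ functions approximate every $\psi_y$, $y\in D_k$, pointwise to within $\varepsilon F_k$. The uniform entropy integral is thus $O(\log^{1/2}(1/\delta))$. The maximal inequality [16, Theorem 2.14.1] bounds the $L^2$ norm of the supremum of an empirical process by a constant times this integral times the $L^2$ norm of the envelope. Hence each of the two differences satisfies
$$E\|\cdot\|_*^2\le C\log(1/\delta)\,\lambda^{-1}\sum_k\int F_k^2p\le C\log(1/\delta)(\delta^{2\alpha}+\delta)\rho.$$

By duality, each of these norms is a supremum $U$ over the functions $\sum_ka_k\psi_{y_k}$ with $\sum a_k^2\le1$ and $y_k\in D_k$. These functions are bounded by $C$, and their squared $L^2(p)$ norms are at most $C(\delta^{2\alpha}+\delta)$. By (4.2),
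$$\rho^{-1/2}\|g-\bar g\|_*\quad\text{and}\quad\rho^{-1/2}\|g-K*u\|_*$$
are negligible. The same argument with envelope $C1_{D_k^+}$, and no cells, shows that $\rho^{-1/2}\|g\|_*$ is bounded. Dudley's entropy bound gives the Gaussian versions. The Cauchy–Schwarz inequality now proves the assertions about $Q$ and $Q^\circ$.

A binomial variable with mean $\mu$ exceeds $x\ge\mu$ with probability at most $(e\mu/x)^x$. Summing over cubes, whose means total $n\le C\lambda^2$, shows that
$$m=\max_k|\sigma|(D_k)\ \text{ is bounded},\qquad m'=\max_k|\sigma|(D_k\setminus B)\ \text{ is negligible}.$$

Now consider $A-Q=\int(g+\beta)^2\omega\,d\sigma$. By Bernstein's inequality and (4.1),
$$P\Big[\Big|\int\beta^2\omega\,d\sigma\Big|>x\rho\Big]\le2\exp(-c_x\lambda\rho/\|\beta\|_\infty^2).$$
So $\rho^{-1}\int\beta^2\omega\,d\sigma$ is negligible, and $\rho^{-1}\int\beta^2\omega\,d|\sigma|$ is bounded. By Cauchy–Schwarz, $g$ may be replaced by $\bar g$ in $(A-Q)/\rho$ with negligible error.

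Next, $|\int\bar g\beta\omega\,d\sigma|\le\|g\|_*U$, where $U$ is the supremum over the functions $\chi\beta\omega$ with $\chi$ constant on cells and $\|\chi\|_2\le1$. For fixed $\delta$ these functions tend to 0 uniformly and in $L^2(p)$, and $EU^2\le\delta^{-d}\|\beta\omega\|_\infty^2N/\lambda=o(\rho)$. By (4.2), this term divided by $\rho$ is negligible.

The measure $\sigma-u\,dy$ gives mass zero to each cell of $B$, and $w$ is uniformly continuous on $\{f\ge\tau\}$. Therefore
$$\Big|\int\bar g^2\omega\,d\sigma-\int\bar g^2\omega u\Big|\le C\,(m'+o(1)m)\,\|g\|_*^2.$$
Since $\int_{D_k}|u|\le m$, the function $\bar g$ may finally be replaced by $K*u$. This proves the assertion about $A$.

Lastly, $\|u\|_2$ is a supremum over step functions of unit norm, and $E\|u\|_2^2\le C\delta^{-d}\rho$. For fixed $\delta$, (4.2) with $x$ large supplies $R$. The same holds for $u^\circ$. ∎

Define
$$H_n(v)=\int_B\bar p\,\phi(v/\bar p),\qquad H_n^\circ(v)=\int_B\frac{v^2}{2\bar p},\qquad\Delta(v)=\frac{(\int v)^2}{2qN}.$$

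**Lemma 2.** *Fix $\delta$ and $R$. There are numbers $c_n$ such that, uniformly over $v\in\mathcal L$ with $\|v\|_2^2\le R\rho$,*
$$P[u^\circ=v]=c_n\exp\{-\lambda[H_n^\circ(v)+\Delta(v)]+o(\lambda\rho)\},$$
*and, provided $v\ge-\bar p$,*
$$P[u=v]=c_n\exp\{-\lambda[H_n(v)+\Delta(v)]+o(\lambda\rho)\}.$$

*Proof.* Let $\mu_i\asymp\lambda$ be the expected counts of the $O(N)$ cells of $B$, and put $c_n=q^{-1/2}\prod_i(2\pi\mu_i)^{-1/2}$. The covariance matrix of the counts has determinant $q\prod\mu_i$ and inverse $\mathrm{diag}(1/\mu_i)+\mathbf 1\mathbf 1^{T}/(nq)$. The Gaussian density is therefore $c_n\exp\{-\lambda(H_n^\circ+\Delta)\}$. The quadratic form $H_n^\circ+\Delta$ is $O(\|v\|_2^2)$, so rounding changes the exponent by $O(\rho\lambda^{1/2})$. This proves the first formula.

For the second, condition independent Poisson counts on their total. A Poisson variable with mean $\mu$ equals $j$ with probability $\pi_j\exp\{-\mu\phi(j/\mu-1)\}$, where $\pi_j=e^{-j}j^j/j!$. For a cell on which $v=v_i$, Stirling's formula gives
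$$|\log(\pi_j\sqrt{2\pi\mu_i})|=O\big((|v_i|+\lambda^{-1})\log\lambda\big).$$
These errors sum to $O((\sqrt{N\rho}+N/\lambda)\log\lambda)=o(\lambda\rho)$. The count outside $B$ has relative deviation $O(\sqrt{\rho/N})=O(M^{1/2})$. Together with the conditioning, it contributes the factor $q^{-1/2}\exp\{-\lambda\Delta(v)+o(\lambda\rho)\}$. ∎

Lemma 1 shows that $W_n$ is exponentially tight. So it suffices to prove the LDP bounds for small squares about each point [5, Lemma 1.2.18 and Theorem 4.1.11].

### The case $r=0$

If $\|v\|_2^2\le R\rho$, then $\|v\|_\infty\le\delta^{-d/2}(R\rho)^{1/2}\to0$. Uniformly over such $v\in\mathcal L$, it follows that $H_n(v)=H_n^\circ(v)+o(\rho)$ and $A[v]=Q[v]+o(\rho)$. By Lemma 2,
$$P[u=v]=e^{o(\lambda\rho)}P[u^\circ=v].$$
Since $\eta$ and $L$ in Lemma 1 are arbitrary, $W_n$ has the same local bounds as $(Q^\circ,Q^\circ)/\rho$. The Proposition completes this case.

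### The case $r>0$: separating the peaks

Now $\log n=o(\lambda\rho)$. Parameters are chosen in the order $\eta,L,\delta,R,\varepsilon$, with $\varepsilon<\tau/2$, and then $n$ is taken large. Constants in $O(\varepsilon)$ may depend on the earlier choices.

Let $v\in\mathcal L$ with $\|v\|_2^2\le R\rho$. Take the least $j\in\{1,\dots,\lceil\varepsilon^{-2}\rceil\}$ for which
$$\int v^2\,1\{\varepsilon^{j+1}<|v|\le\varepsilon^j\}\le\varepsilon^2\|v\|_2^2.$$
Call $v'=v1\{|v|>\varepsilon^j\}$ the *peak* of $v$. Put $v''=v-v'$, and let $v^*$ be $v''$ rounded to $\mathcal L$. A peak occupies a number of cells which is bounded as $n\to\infty$, so there are only $e^{o(\lambda)}$ possible peaks. The pair $(v',v^*)$ determines $v$.

One has $\|v'\|_1\le\varepsilon^{-j}\|v\|_2^2$. Also $v''$ is the sum of a function with $L^2$ norm $O(\varepsilon)$ and a function bounded by $\varepsilon^{j+1}$. Hence
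$$\int(K*v')(K*v'')\omega p=O(\varepsilon),\qquad\int(K*v')\beta\omega p=o(1).$$
Each cubic term containing $v''$ is at most $C\|v''\|_\infty\|v\|_2^2=O(\varepsilon)$. Consequently

$$\begin{aligned}Q[v]&=Q[v^*]+\int(K*v')^2\omega p+O(\varepsilon),\\ A[v]&=Q[v^*]+\int(K*v')^2\omega(p+v')+O(\varepsilon).\end{aligned} \tag{4.3}$$

Moreover $H_n(v'')=H_n^\circ(v^*)+O(\varepsilon)$, and $\Delta(v)-\Delta(v^*)=o(1)$ because $\int v=O(N^{1/2})$. Lemma 2 gives

$$\begin{aligned}P[u=v]&=e^{-\lambda[H_n(v')+O(\varepsilon)]}P[u^\circ=v^*]\qquad(v\ge-\bar p),\\ P[u^\circ=v]&=e^{-\lambda[H_n^\circ(v')+O(\varepsilon)]}P[u^\circ=v^*].\end{aligned} \tag{4.4}$$

Group the cells of a peak by joining those at distance at most $2r_K$. The groups have bounded diameter and contribute additively to the integrals in (4.3). On each group, replace $p,\bar p,\omega$ by $f(x),f(x),w(x)$, where $x/h$ maximizes $p$ on the closure of the group. Uniform continuity on $\{f\ge\tau\}$ makes the errors $o(1)$, uniformly over peaks.

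Thus a peak $v'\ge-\bar p$ determines a configuration $V$ such that $H_n(v')$ and the two integrals in (4.3) equal $H(V)$, $\Phi_0(V)$ and $\Phi_1(V)$, up to $o(1)$. For any peak, the same replacement and Plancherel's theorem give

$$H_n^\circ(v')\ge\theta_0\int(K*v')^2\omega p-o(1). \tag{4.5}$$

### The upper bound

Suppose $W_n$ is within $\eta$ of $(t,s)$ in each coordinate, and the first event of Lemma 1 occurs. Write $u=v$, and let $V$ be the configuration of its peak. For small $\varepsilon$, (4.3) puts $Q[v^*]/\rho$ within $3\eta$ of both $t-\Phi_1(V)/r$ and $s-\Phi_0(V)/r$.

By Lemma 1, the Proposition, and a finite covering by intervals of length $\eta$,
$$P\big[|Q[u^\circ]/\rho-z|\le3\eta\big]\le\exp\Big\{-\lambda\rho\Big[\min\Big(L,\inf_{|\ell-z|\le5\eta}I(\ell)\Big)-o(1)\Big]\Big\},$$
uniformly over bounded $z$. Sum the first line of (4.4) over $v^*$, and then over the $e^{o(\lambda)}$ peaks. The result is
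$$\limsup\frac1{\lambda\rho}\log P\big[|W_n-(t,s)|_\infty\le\eta\big]\le-\min\Big(L,\inf_{|y-(t,s)|_\infty\le11\eta}\tilde I_r(y)\Big)+O(\varepsilon).$$
Letting $\varepsilon\to0$, $L\to\infty$ and $\eta\to0$ gives $-I_r(t,s)$.

### The lower bound

Fix $V$, a number $\ell$ with $I(\ell)<\infty$, and $\eta<1$. A Gaussian deviation to level $\ell$ might itself contain a peak. That peak will be replaced by many low profiles.

For each $a\in\eta\mathbb Z\cap[0,\ell+3\eta]$, fix a configuration $V_a$ with

$$\Phi_0(V_a)=ra,\qquad|\Phi_1(V_a)-ra|\le r\eta,\qquad H(V_a)\le r(\theta_0a+\eta). \tag{4.6}$$

To construct it, let $x_0$ maximize $wf^2$. Choose a bounded, compactly supported $v$ with $\|K*v\|_2/\|v\|_2$ close to $\max|\widehat K|$, scaled so that $w(x_0)f(x_0)\|K*v\|_2^2=ra$. Take $k^2$ copies of $(x_0,v/k)$. As $k\to\infty$, $\Phi_1-\Phi_0\to0$ and $H\to\|v\|_2^2/(2f(x_0))$, which gives (4.6).

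Put $L=I(\ell)+H(V)/r+2$. Take $\delta$ small enough for Lemma 1, and such that $f>2\tau$ at all sites of $V$ and the $V_a$. Require also that averaging the profiles over cells changes $\Phi_0$ and $\Phi_1$ of each $V\cup V_a$ by at most $r\eta$. By Jensen's inequality, this averaging does not increase $H$.

By the Proposition and Lemma 1,
$$P\big[|Q[u^\circ]/\rho-\ell|\le2\eta,\ \|u^\circ\|_2^2\le R\rho\big]\ge e^{-\lambda\rho[I(\ell)+o(1)]}.$$
Some single peak $v'$ accounts for a fraction $e^{-o(\lambda)}$ of this probability. Let $a$ be $r^{-1}\int(K*v')^2\omega p$ rounded down to $\eta\mathbb Z$, so that $0\le a\le\ell+3\eta$. Define
$$\Gamma=\{v^*\in\mathcal L:\ \|v^*\|_\infty\le\varepsilon,\ \|v^*\|_2^2\le2R\rho,\ |Q[v^*]/\rho-(\ell-a)|\le4\eta\}.$$
Then (4.3), the second line of (4.4), and (4.5) yield

$$P[u^\circ\in\Gamma]\ge\exp\{-\lambda\rho[I(\ell)-\theta_0a+O(\varepsilon)]\}. \tag{4.7}$$

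Translate the averaged profiles of $V\cup V_a$ by grid vectors which are within $o(1/h)$ of the points $x_l/h$ and whose mutual distances tend to infinity. They then occupy boundedly many cells of $B$. For $v^*\in\Gamma$, form $v$ by overwriting $v^*$ on those cells with the lattice values, not less than $-\bar p$, which are nearest to the profiles.

The map $v^*\mapsto v$ is at most $e^{o(\lambda)}$ to one. The profiles come from a finite list which does not depend on $\varepsilon$, and $|v^*|\le\varepsilon$. So (4.3) and the first line of (4.4) remain valid, with the inserted function in the role of $v'$. By (4.6) and (4.7), $(A[u],Q[u])/\rho$ is within $7\eta$ of $(\ell+\Phi_1(V)/r,\ \ell+\Phi_0(V)/r)$ with probability at least
$$\exp\{-\lambda\rho[I(\ell)+H(V)/r+\eta+O(\varepsilon)]\}.$$
Lemma 1 transfers this bound to $W_n$, with $8\eta$ in place of $7\eta$. Let $\varepsilon\to0$ and then $\eta\to0$. Since $I_r$ and $\tilde I_r$ have the same infimum on every open set, the proof is complete. ∎

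## 5. Proof of Theorem 3

The rescaled notation of Section 4 is retained. Call an event *exceptional* if its probability is $O(e^{-La_n})$ for every $L$.

Until further notice, the number of points in $\nu$ is taken to be Poisson with mean $n$. The probability of any event for the original sample is at most $e\sqrt n$ times its Poisson probability. This factor is harmless, because $n\le C\lambda^2\rho$ implies $\log n=o(a_n)$.

Put $T=\rho^{1/3}/\log\rho$, and call $D_k$ *crowded* if $\nu(D_k)>T$. Let $\nu_c$ be the restriction of $\nu$ to the crowded cubes, and let $Z$ be its total mass. Either $Z=0$ or $Z>T$.

Let $\mu_k\le\lambda f^*$ be the expected number of points in $D_k$, and define $\theta$ by $e^\theta=T/(e^2f^*)$. For $j>\lambda T$,
$$e^{\theta j}\mu_k^j/j!\le e^{-j}\mu_k/(\lambda f^*).$$
By independence and (4.1), for large $n$,

$$Ee^{\theta\lambda Z}\le\exp(CNe^{-\lambda T})\le2. \tag{5.1}$$

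Since $\theta\sim\frac13\log\rho$,

$$P[Z\ge z\rho^{1/3}]\le\exp\{-(z/3+o(1))a_n\}. \tag{5.2}$$

Let $J_k$ be the indicator that $D_k^+$ contains no crowded cube. Define
$$A'=\sum_kJ_k\int_{D_k}(g^2+2g\beta)\omega\,d\nu+\int\beta^2\omega\,d\nu,$$
and define $Q'$ by integrating against $p\,dy$ instead of $d\nu$.

There are at most $CZ/T$ cubes with $J_k=0$, and their total $\nu$-mass is at most $CZ$. Also $g=K*\nu_c+O(T)$, and $\int(K*\nu_c)^2d(\nu-\nu_c)\le CTZ^2$. It follows that

$$A-A'=\int(K*\nu_c)^2\omega\,d\nu_c+O(TZ^2),\qquad Q-Q'=O(Z^2). \tag{5.3}$$

By (5.1), the event $Z>\rho^{1/3}(\log\rho)^{1/4}$ is exceptional. Outside it, both remainders in (5.3) are $o(\rho)$.

**Lemma 3.** *For each $\eta>0$, the events $|A'-\rho|>\eta\rho$ and $|Q'-\rho|>\eta\rho$ are exceptional.*

*Proof.* In the Poisson model,
$$EQ=\rho+n^{-1}\int(K*p)^2\omega p\sim\rho.$$
The Mecke formula gives $EA=\int E(g+\beta+K(0)/\lambda)^2\omega p$. This is also asymptotic to $\rho$, since $N/\lambda^2=o(\rho)$. By (5.1) and (5.3),
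$$E|A-A'|+E|Q-Q'|\le CEZ^3\to0.$$
It remains to prove concentration about the means.

Let $G_k=\sup_{D_k}|g|$ and $\mu=\lambda\int_{D_k^+}p\le C\lambda$. The difference of two independent copies of the point process is a Poisson process of doubled intensity with independent signs. Let $m$ be its number of points in $D_k^+$. Given these points, the signed sum of the functions $K(y-\cdot)$ has sub-Gaussian increments of scale $Cm^{1/2}|y-y'|^\alpha$. Jensen's inequality and Dudley's entropy bound therefore give, for integers $l\ge2$,
$$EG_k^{2l}\le(Cl)^l\lambda^{-2l}Em^l\le(Cl)^l\lambda^{-2l}\mu(\lambda+l)^{l-1}.$$
The last step uses $Em^l\le2\mu(2\mu+l)^{l-1}$.

Use this bound for $l\le\lambda T$. For $l>\lambda T$, use instead $J_kG_k^{2l}\le(CT)^{2l-4}G_k^4$. In both cases,
$$EJ_kG_k^{2l}\le C\,l!\,(CT/\lambda)^{l-2}\mu\lambda^{-3}.$$
Put $Y_k=J_k\int_{D_k}g^2\omega\,d\nu$, so that $Y_k\le CTJ_kG_k^2$. The numbers $\mu$ sum over $k$ to at most $Cn\le C\lambda^2\rho$. Hence

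$$\sum_kEY_k^l\le l!\,(CT^2/\lambda)^{l-1}\rho,\qquad l\ge2. \tag{5.4}$$

Next put $S_k=J_k\int_{D_k}g\beta\omega\,d\nu$ and $B_k=\int_{D_k}\beta^2\omega\,d\nu$. Since $S_k^2\le Y_kB_k$, the inequality $|S_k|>Y_k/\varepsilon$ implies $|S_k|\le\varepsilon B_k$. With $U_k=Y_k+2S_k1\{|S_k|\le Y_k/\varepsilon\}$, it follows that

$$\Big|A'-\sum_kU_k-\sum_kB_k\Big|\le2\varepsilon\sum_kB_k,\qquad|U_k|\le(1+2/\varepsilon)Y_k. \tag{5.5}$$

Each $U_k$ depends only on the points in $D_k^+$, so the $U_k$ split into boundedly many families of independent variables. Bernstein's inequality with the moments (5.4) gives
$$P\Big[\Big|\sum_k(U_k-EU_k)\Big|>\varepsilon\rho\Big]\le C\exp(-c_\varepsilon\lambda\rho/T^2)=C\exp(-c_\varepsilon a_n\log\rho).$$
The sum $\sum_kB_k$ is a Poisson integral with mean at most $\rho$ and nonnegative jumps at most $C/\lambda$. It deviates from its mean by more than $\varepsilon\rho$ with probability at most $2e^{-c_\varepsilon\lambda\rho}$.

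By (5.5), the event $|A'-EA'|>C\varepsilon\rho$ is exceptional. The proof for $Q'$ is the same, with the $B_k$ nonrandom. ∎

Now return to the original sample. For every $\eta>0$, outside an exceptional event,

$$\Big|A/\rho-1-\rho^{-1}\int(K*\nu_c)^2\omega\,d\nu_c\Big|\le\eta,\qquad|Q/\rho-1|\le\eta. \tag{5.6}$$

Almost surely the integral lies between 0 and $\kappa w^*Z^3$. Thus (5.2) gives the LDP upper bound and exponential tightness. It also shows that $W_n\to(1,1)$ in probability, which is the lower bound at that point.

For the lower bound at $(t,1)$ with $t>1$, choose $x$ with $f(x)>0$ and $w(x)$ close to $w^*$. By weak continuity, there is a finitely supported probability measure $\mu=\sum_l\pi_l\delta_{y_l}$ for which $\kappa'=\int(K*\mu)^2d\mu$ is close to $\kappa$. Define $z$ by $z^3w(x)\kappa'=t-1$.

Take disjoint balls of radius $\varepsilon$ about the points $x/h+y_l$. Their probabilities $q_l$ under the law of $X_1/h$ satisfy $nq_l\asymp\lambda$. Let $F$ be the event that, for each $l$, ball $l$ contains exactly $m_l=\lceil\pi_lz\lambda\rho^{1/3}\rceil$ points. Since $m=\sum m_l=o(n)$,
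$$P(F)\ge e^{-C\lambda}\prod_l\big[(n-m)q_l/m_l\big]^{m_l}=\exp\{-(z/3+o(1))a_n\}.$$

By (5.2), this bound survives intersection with $\{Z\le(1+\varepsilon)z\rho^{1/3}\}$ and with (5.6). Only $O(\lambda T)$ points of the balls can lie in cubes which are not crowded. So on the intersection, $\nu_c/(z\rho^{1/3})$ has mass $\pi_l+o(1)$ in ball $l$, and mass at most $\varepsilon+o(1)$ elsewhere. Therefore
$$\rho^{-1}\int(K*\nu_c)^2\omega\,d\nu_c=t-1+O(\varepsilon^\alpha)+o(1).$$
For small $\varepsilon$ and $\eta$, this places $W_n$ in any given neighborhood of $(t,1)$. Since $z/3$ can be made arbitrarily close to $I_\infty(t,1)$, the theorem follows. ∎

## 6. Proof of the Proposition

Put $K_h=h^{-d}K(\cdot/h)$ and $\check K_h(x)=K_h(-x)$. Let $\Sigma_n$ be the covariance operator of $(nwf)^{1/2}\hat f$ on $L^2(\mathbb R^d)$, so that
$$\langle\Sigma_n\psi,\psi\rangle=\int\big[\check K_h*(\sqrt{wf}\,\psi)\big]^2f-\Big(\int\psi\sqrt{wf}\;K_h*f\Big)^2.$$
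In an orthonormal eigenbasis,
$$n\,\mathrm{ISE}^\circ=\sum_j(\tau_j^{1/2}Z_j+m_j)^2,\qquad\sum_j(\tau_j+m_j^2)=nM,$$
where the $Z_j$ are independent standard normal variables. Two facts about the eigenvalues $\tau_j$ are needed.

First, for each fixed $j$, the $j$th largest eigenvalue tends to $1/(2\theta_0)$. Since $\sqrt f$ is uniformly continuous, multiplication by $\sqrt f$ commutes with convolution by $\check K_h$ up to $o(1)$ in operator norm. Plancherel's theorem then gives the upper bound. For the lower bound, let $x_0$ maximize $wf^2$ and use the functions $h^{-d/2}v((x-x_0)/h)$. Here $v$ ranges over a $j$-dimensional space of functions whose Fourier transforms are supported where $|\widehat K|$ is nearly maximal. The quadratic form tends to $w(x_0)f(x_0)^2\|\check K*v\|_2^2$, and the min-max principle applies.

Second, for $j\ge1$,

$$h^d\operatorname{tr}\Sigma_n^j\to(2\pi)^{-d}\int(wf^2)^j\int|\widehat K|^{2j}. \tag{6.1}$$

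Indeed, the rank one part of $\Sigma_n$ changes the trace by $O(1)$. The remaining trace is a cyclic integral of $2j$ kernels. Rescaling the differences of its variables by $h$ and applying dominated convergence gives (6.1).

(a) Put $\pi_n=(nM)^{-1}\sum\tau_j\delta_{\tau_j}$ and $\pi_n'=(nM)^{-1}\sum m_j^2\delta_{\tau_j}$. For $\theta<\theta_0$ and large $n$,

$$\Lambda_n(\theta)=-\int\frac{\log(1-2\theta x)}{2x}\,d\pi_n(x)+\int\frac{\theta}{1-2\theta x}\,d\pi_n'(x). \tag{6.2}$$

Along a further subsequence these measures converge weakly to measures $\pi,\pi'$ on $[0,1/(2\theta_0)]$ with total mass 1. This gives ($\Lambda$), and the limit $\Lambda$ has the same representation.

(b) By (6.2), $\Lambda$ is smooth, $\theta\le\Lambda(\theta)$, $\Lambda'(0)=1$, $\Lambda(\theta)\le0$ for $\theta\le0$, and $\Lambda(\theta_0/2)\le\theta_0$. These facts give the stated properties of $I$, apart from the last.

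If $\lambda M$ is bounded, (6.1) gives $\Lambda''(0)\ge2\int x\,d\pi\ge c$. As $\Lambda''$ is nondecreasing, $\Lambda'(\theta)\ge1+c\theta$ for $0\le\theta<\theta_0$. Hence $I'(t+)\le(t-1)/c$.

Chernoff's inequality gives the LDP upper bound. Under exponential tilting by $\theta<\theta_0$, the ratio $\mathrm{ISE}^\circ/M$ converges to $\Lambda'(\theta)$. This gives the lower bound on the range of $\Lambda'$, and by convexity on its closure. Below that closure, $I$ is infinite.

If $t_c=\sup\Lambda'$ is finite, then $I(t)=I(t_c)+\theta_0(t-t_c)$ for $t>t_c$. By the first fact, an index $j=j(n)$ can be chosen with $\tau_j\to1/(2\theta_0)$ and $m_j^2=o(nM)$. Deleting this term does not change $\Lambda$. Divided by $nM$, the deleted term falls in any given neighborhood of $t-t_c$ with probability at least $\exp\{-nM[\theta_0(t-t_c)+o(1)]\}$. Independence gives the lower bound at $t$.

(c) Relation (6.1) determines the limiting moments of $\pi_n$, and hence the first term of $\Lambda$. The operators $\Sigma_n$ converge strongly to $\Sigma=wf^2-\chi\otimes\chi$, where $\chi=f\sqrt{wf}$. The second term of (6.2) therefore tends to
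$$\theta\big\langle b\sqrt{wf},\,(1-2\theta\Sigma)^{-1}b\sqrt{wf}\big\rangle.$$
The rank one inversion formula, with the identity $1+2\theta\int wf^3/D=\int f/D$, gives the stated expression. ∎
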